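# Facets of disjunctive constraints with a network representation: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kis and Horváth stated two theorems characterizing the cuts that induce facets of the Cayley embedding of a union of polytopes, when the polytopes are given by flows in directed trees with a common root and shared leaves. We compute the dimension of every cut-induced face from the residual graph of a single flow, and obtain both characterizations by counting connected components. The second condition of each theorem has to be changed, since small examples show that neither theorem is true as printed. We prove the corrected theorems for all networks in their family, and deduce the printed ones when every tree is a star.

**Keywords** Disjunctive programming · Cayley embedding · Network flows · Facets

**Mathematics Subject Classification** 90C11 · 90C57

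## 1 Introduction

A disjunctive constraint, in the sense of Balas [2], requires a vector $x\in\mathbb R^n$ to lie in at least one of the polytopes $P_1,\dots,P_m$. Following Vielma [13], one obtains an ideal formulation without copies of $x$ by asking $\lambda$ to be integral in the *Cayley embedding*
$$
P^{emb}:=\operatorname{conv}\bigcup_{i=1}^m P_i\times\{\epsilon^i\}\ \subseteq\ \{(x,\lambda)\in\mathbb R^n\times\mathbb R^m\},
$$
where $\epsilon^i$ is the $i$th unit vector. To use this formulation one needs the facets of $P^{emb}$. Kis and Horváth [8] studied them for polytopes of the following kind.

Let $D$ be the union of directed trees $G^1,\dots,G^m$ rooted at $s$. The nodes of $D$ are $s$, the *terminals* $V_t=\{1,\dots,n\}$, and the *inner nodes*. The terminals in $G^i$ are exactly its leaves, and no two trees share an inner node. In $G^i$ the root has one child, the inner node $v_i$. Each arc $a$ has a capacity $k_a>0$, and $\alpha_i:=k_{(s,v_i)}$. The network $N_{x,\lambda}$ of [8] arises by multiplying the capacities in $G^i$ by $\lambda_i$, and joining each terminal $j$ to a new sink $t$ by an arc of capacity $x_j$.

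A *flow* in $D$, or in $G^i$, is a vector $f$ with $0\le f_a\le k_a$ that is conserved at the inner nodes. Its *output* $x^f\in\mathbb R^n$ lists the amounts entering the terminals. We consider two embeddings:

- In $P^{emb}_\le$, the polytope $P_i$ consists of the outputs of all flows in $G^i$.
- In $P^{emb}_=$, it consists of those outputs whose coordinates sum to $\alpha_i$.

We write $P^{emb}_*$ for either one. As in [8], we make the following assumption.

**Assumption 1** Every $P_i$ is nonempty.

Each $U\subseteq V_t$ has a family of minimum cuts, which all induce the same face $F_U$ of $P^{emb}_*$. The main results of [8], Theorems 1 and 2 there, give two conditions for $F_U$ to be a facet. Both conditions refer to the largest of these cuts.

**Main results of the paper.** We show that the dimension of $F_U$ is determined by the connected components of two node sets (Proposition 4). One lies outside the largest minimum cut, and the other inside the *smallest*. The facet characterizations for $P^{emb}_\le$ and $P^{emb}_=$ follow by counting (Theorems 1 and 2), for every network described above. The argument treats both polytopes and both implications together. It uses only augmenting paths and elementary linear algebra, and no result of [8].

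Our first condition is that of [8]. Our second differs, and it has to. The "only if" part of Theorem 1 of [8] is true, and we derive it. Its "if" part, and both parts of Theorem 2 of [8], are false in general. Both printed theorems do hold when $v_i$ is the only inner node of each $G^i$, and we derive them in that case. This is the shape of the networks in all applications of [8] except Sect. 5.3 there.

Section 2 discusses earlier work. Sections 3 and 4 contain the whole proof. Section 5 applies it to the printed statements and gives the counterexamples, and Sect. 6 concludes.

### 1.1 Terminology

Put $T:=V_t\cup\{s\}$, and $x(X):=\sum_{j\in X}x_j$ for $X\subseteq V_t$. Given $U\subseteq V_t$, we always write $W:=V_t\setminus U$. The unit vectors of $\mathbb R^n$ are $e_j$, and $e_s:=0$.

The *components* of a node set $X$ are those of the subgraph of $D$ induced by $X$, with directions ignored. The set is *connected* if it has exactly one component. Let $\gamma(X)$ be the number of components not containing $s$, and let $\bar X:=V(D)\setminus X$.

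A *cut* is a set $Z\subseteq V(D)$ containing $s$, and $\mathcal C(U)$ is the family of cuts with $Z\cap V_t=U$. Let $c_i(Z)$ be the total capacity of the arcs of $G^i$ leaving $Z$, and let $k_i(U)$ be its minimum over $\mathcal C(U)$. The inner nodes of different trees can be placed independently. So the cuts that minimize $\sum_i c_i(Z)$ over $\mathcal C(U)$ are those that minimize every $c_i(Z)$. They form the family $\mathcal C_{\min}(U)$. The face *induced by* $U$ is
$$
F_U:=\Big\{(x,\lambda)\in P^{emb}_*:\ x(W)=\sum_{i=1}^m k_i(U)\lambda_i\Big\}.
$$

For each arc $a=(u,v)$ of $D$, the *residual graph* $D_f$ of a flow $f$ contains $(u,v)$ if $f_a<k_a$, and contains $(v,u)$ if $f_a>0$. A node set is *closed* if no arc of $D_f$ leaves it. Equivalently, the arcs of $D$ leaving it are saturated and those entering it are empty. If $j,j'\in T$ and $j'$ is reachable from $j$ in $D_f$, then *pushing* a small $\varepsilon>0$ along a path from $j$ to $j'$ gives a flow with output $x^f+\varepsilon(e_{j'}-e_j)$.

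## 2 Previous work

Kis and Horváth [8] prove that a face is maximal by comparing it with the face of every other cut. They distinguish cases according to how the two cuts meet, and construct separating points. For $P^{emb}_=$ they first determine the equations by uncrossing, and bring both the trees and the facets into a normal form. Our proof needs none of these steps. Dobrovoczki and Kis [4] later gave another graph-theoretic characterization, together with a separation algorithm. We could not consult the full text of that paper, and claim no priority over it for the corrected conditions.

The closest result in spirit is due to Wallace and Wets [14]. They identify the nonredundant Gale–Hoffman inequalities by the connectivity of the two sides of a cut. There every node has its own external flow. Here the inner nodes have none, so one inequality may come from several cuts, which is why two extreme cuts are needed. Connectivity criteria also appear in Balas and Pulleyblank [3] and, for Cayley embeddings of generalized cross polytopes, in Qu and Lee [12].

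The outputs of a network form a polymatroid (Megiddo [9]). So another route starts from Edmonds' description of the facets of polymatroids [5] and its analogue for base polytopes; see Bach [1] for background. That route takes a facet theorem as input, and still has to translate conditions on the rank function into conditions on the graph. We do not use it.

Our tools are classical. Augmenting paths and the two extreme minimum cuts go back to Ford and Fulkerson [6]. The description of all minimum cuts as closed sets is due to Picard and Queyranne [11]. Passing from a Cayley embedding to a Minkowski sum is the Cayley trick [7], and the labels in the proof of Proposition 4 are ordinary node potentials. What we add is a short way of combining these tools.

## 3 Preliminaries

For any flow $f$ and any $Z\in\mathcal C(U)$, conservation shows that $x^f(W)$ is the net flow leaving $Z$. Hence
$$
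x^f(W)\le\sum_{i=1}^m c_i(Z),\quad\text{with equality if and only if $Z$ is closed in $D_f$.}\tag{1}
$$
Likewise, a flow in $G^i$ satisfies $x^f(W)\le k_i(U)$. In the case of $P^{emb}_=$, this bound, Assumption 1 and the cut $\{s\}$ give $k_i(\emptyset)=\alpha_i$.

We first reprove the linear description of [8]. It shows that every facet is some $F_U$ or comes from a nonnegativity constraint.

**Proposition 1** *The polytope $P^{emb}_\le$ is described by $x\ge0$, $\lambda\ge0$, $\sum_i\lambda_i=1$, and*
$$
x(V_t\setminus U)\le\sum_{i=1}^m k_i(U)\lambda_i\qquad(U\subseteq V_t).\tag{2}
$$
*Adding the equation $x(V_t)=\sum_i\alpha_i\lambda_i$ gives $P^{emb}_=$.*

*Proof* Let $x,\lambda\ge0$ and $\sum_i\lambda_i=1$. Then $(x,\lambda)\in P^{emb}_\le$ means $x\in\sum_i\lambda_iP_i$, that is, $N_{x,\lambda}$ has an $s$–$t$ flow of value $x(V_t)$. By the max-flow min-cut theorem, this holds if and only if $x(Z\cap V_t)+\sum_i c_i(Z)\lambda_i\ge x(V_t)$ for every cut $Z$. This is (2). The last claim holds because no flow in $G^i$ has total output above $\alpha_i$. ∎

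Call a flow $f$ in $D$ *tight for* $U$ if $x^f(W)=\sum_i k_i(U)$.

**Proposition 2** *Let $U\subseteq V_t$.*

(a) *Some flow is tight both for $U$ and for $\emptyset$.*

(b) *If $f$ is tight for $U$, then $\mathcal C_{\min}(U)$ consists of the closed members of $\mathcal C(U)$. Its smallest member $R_U$ is the set of nodes reachable from $U\cup\{s\}$ in $D_f$. Its largest member $S_U$ is the set of nodes that cannot reach $W$ in $D_f$.*

(c) *For any flow $f$, every node can reach $T$, and is reachable from $T$, in $D_f$.*

*Proof* (a) Let $f$ maximize $x^f(W)+x^f(V_t)$. Pushing from $U\cup\{s\}$ to $W$, or from $s$ to $V_t$, would increase this sum. So the nodes reachable from $U\cup\{s\}$ form a closed member of $\mathcal C(U)$, and those reachable from $s$ form a closed member of $\mathcal C(\emptyset)$. Now apply (1).

(b) The first claim is (1). In particular, $W$ is not reachable from $U\cup\{s\}$. The two sets described are the smallest closed set containing $U\cup\{s\}$ and the largest closed set avoiding $W$, so both belong to $\mathcal C(U)$.

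(c) Otherwise there is a nonempty set $X$ of inner nodes such that $X$ or $\bar X$ is closed. Every node lies on a directed path of $D$ from $s$ to $V_t$, so $D$ has arcs both into and out of $X$. The arcs in one direction are saturated and those in the other are empty. This contradicts conservation. ∎

The cuts $R_U$ and $S_U$ depend only on the capacities. The cut $S_U$ is the *dominating* cut of [8].

**Definition 1** The two *shores* of $U$ are $Y_U$ and $\bar S_U$, where
$$
Y_U:=R_U\ \text{ for }P^{emb}_\le,\qquad Y_U:=R_U\setminus S_\emptyset\ \text{ for }P^{emb}_= .
$$
Let $\Phi_U$ be the set of flows that are tight for $U$ and, in the case of $P^{emb}_=$, also for $\emptyset$.

The set $\Phi_U$ is nonempty by Proposition 2(a). The shores are disjoint, and their terminal sets are $U$ and $W$. Each shore has the form $B\setminus A$, where $(A,B)$ is one of
$$
(\emptyset,R_U),\qquad(S_\emptyset,R_U),\qquad(S_U,V(D)),\tag{3}
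$$
and $A$ and $B$ are closed for every $f\in\Phi_U$.

**Proposition 3** *Let $f\in\Phi_U$, and let $X$ be a shore of $U$. Every $v\in X$ lies on a directed walk in $D_f$ that stays in $X$ and has both ends in $T$. In particular, every component of $X$ meets $T$.*

*Proof* Write $X=B\setminus A$ as in (3). By Proposition 2(b) and (c), $v$ is reachable from $T\cap B$ and can reach $T\setminus A$. Join the two paths. The resulting walk starts in the closed set $B$, so it never leaves $B$. It ends outside the closed set $A$, so it never visits $A$. ∎

## 4 Main results

**Proposition 4** *For either polytope and every $U\subseteq V_t$,*
$$
\dim F_U=n+m-1-\gamma(Y_U)-\gamma(\bar S_U).
$$

*Proof* Let $Q_i:=\{x\in P_i: x(W)=k_i(U)\}$, so that $F_U=\operatorname{conv}\bigcup_i Q_i\times\{\epsilon^i\}$. A flow in $D$ is an independent choice of one flow in each tree. Hence the outputs of the flows in $\Phi_U$ form the set $Q_1+\dots+Q_m$, and no $Q_i$ is empty.

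An equation $\pi x=\sum_i\beta_i\lambda_i$ holds on $F_U$ exactly when $\pi x$ has the constant value $\beta_i$ on each $Q_i$. Since $F_U$ lies in the hyperplane $\sum_i\lambda_i=1$, it follows that
$$
\dim F_U=n+m-1-\dim\Pi,\qquad \Pi:=\{\pi\in\mathbb R^n:\ \pi x^f\text{ is constant on }\Phi_U\}.
$$
Put $\pi_s:=0$. As every component of a shore meets $T$, it remains to prove the following.

**Claim** *We have $\pi\in\Pi$ if and only if $\pi$ is constant on $K\cap T$ for every component $K$ of either shore.*

*Sufficiency.* Let $K$ be a component of a shore $B\setminus A$, with $s\notin K$. An arc with exactly one end in $K$ enters or leaves $A$ or $B$. These sets are closed, so the arc carries the same amount in all flows of $\Phi_U$. Hence the net flow into $K$, which is $x^f(K\cap V_t)$, is constant on $\Phi_U$. The function $\pi x^f$ is a linear combination of these quantities.

*Necessity.* Fix $\pi\in\Pi$, one flow $f\in\Phi_U$, and a shore $X$. Suppose that $j,j'\in X\cap T$ and that $j$ reaches $j'$ in $D_f$. Pushing from $j$ to $j'$ preserves $x^f(W)$. In the case of $P^{emb}_=$ it also preserves $x^f(V_t)$, because then $s\notin X$. So the new flow is in $\Phi_U$, and therefore $\pi_j=\pi_{j'}$.

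Label each $v\in X$ with $\pi_j$, where $j\in X\cap T$ is any node that reaches $v$ in $D_f$. By Proposition 3 such a $j$ exists, and $v$ reaches some $j'\in X\cap T$. Every choice of $j$ thus gives the same label, namely $\pi_{j'}$.

If $(u,v)$ is an arc of $D_f$ inside $X$, then whatever reaches $u$ also reaches $v$, so $u$ and $v$ have the same label. Every arc of $D$ occurs in $D_f$ in at least one direction, since $k_a>0$. Hence the labels are constant on each component of $X$. On $X\cap T$ they equal $\pi$. ∎

**Theorem 1** *A set $U\subsetneq V_t$ induces a facet of $P^{emb}_\le$ if and only if*

(i) *$\bar S_U$ is connected, and*

(ii) *$R_U$ is connected.*

*Proof* The set $V_t$ induces the whole polytope, and its shores are $V(D)$ and $\emptyset$. So $\dim P^{emb}_\le=n+m-1$. Hence $F_U$ is a facet exactly when $\gamma(R_U)+\gamma(\bar S_U)=1$. Since $\bar S_U$ is nonempty and avoids $s$, this means $\gamma(\bar S_U)=1$ and $\gamma(R_U)=0$. ∎

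For $P^{emb}_=$, let $K_1,\dots,K_\kappa$ be the components of $\bar S_\emptyset$, and put $E_\ell:=K_\ell\cap V_t$. The empty set induces the whole polytope, and $Y_\emptyset=\emptyset$. Proposition 4 and its Claim therefore give the following.

**Corollary 1** *We have $\dim P^{emb}_==n+m-1-\kappa$. The sets $E_1,\dots,E_\kappa$ form the finest partition of $V_t$ for which each $x(E_\ell)$ is constant on each $P_i$.*

So these are the sets $E_\ell$ of [8, Proposition 7]. We say that $U$ *splits* $E_\ell$ if both $U$ and $W$ meet $E_\ell$.

**Theorem 2** *A set $U\subseteq V_t$ induces a facet of $P^{emb}_=$ if and only if it splits exactly one set $E_\ell$, and for this $\ell$*

(i) *$K_\ell\setminus S_U$ is connected, and*

(ii) *$K_\ell\cap R_U$ is connected.*

*In that case $U\cap E_\ell$ induces the same facet.*

*Proof* Fix $f\in\Phi_U$, and note that $f\in\Phi_\emptyset$. A node that reaches $W$ in $D_f$ reaches $V_t$, so $\bar S_U\subseteq\bar S_\emptyset$. Thus every component of a shore of $U$ lies in some $K_h$.

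By Proposition 3 for the empty set, each node of $K_h$ is reachable from $E_h$ and can reach $E_h$. So $E_h\subseteq U$ implies $K_h\subseteq Y_U$, and $E_h\subseteq W$ implies $K_h\subseteq\bar S_U$. In both cases $K_h$ contributes exactly one component. If $U$ splits $E_h$, then $K_h$ contributes at least one component to each shore.

By Proposition 4, $F_U$ is a facet exactly when the total is $\kappa+1$. This is the stated condition.

Finally, $x(U\setminus E_\ell)$ is then a sum of terms $x(E_h)$, so it is constant on each $P_i$. Hence $x(V_t\setminus U)$ and $x(V_t\setminus(U\cap E_\ell))$ have the same maximizers in each $P_i$, and the two faces coincide. ∎

## 5 Applications

We now apply Theorems 1 and 2 to the statements printed in [8]. Write $S:=S_U$ and $k_i:=k_i(U)$. For $P^{emb}_=$ we assume $\emptyset\ne U\subsetneq E_\ell$, the case treated there.

Condition (i) of [8, Theorem 1] is our condition (i). Condition (i) of [8, Theorem 2] asks for the connectivity of the set of nodes outside $S$ that have a directed path in $D$ to $E_\ell$. This set is $K_\ell\setminus S$. Indeed, suppose an arc entered $S_\emptyset$. Under a flow tight for $\emptyset$, this arc and all arcs below it in its tree would be empty. Its head would then reach $V_t$ in $D_f$, contrary to Proposition 2(b). So the descendants of a node of $K_h$ all lie in $K_h$, as required.

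The second conditions of the two printed theorems are, respectively:

**(A)** Every $j\in U$ is the end of a directed path within $S$ that starts at some $v_i$ with $\alpha_i>k_i$.

**(B)** For every partition of $U$ into two nonempty parts, there is a $v_i\in S$ such that the component $C$ of $G^i[S]$ containing $v_i$ meets both parts, and $\mu_i>\alpha_i-k_i>0$. Here $\mu_i$ is the least capacity of a set of arcs of $C$ separating $v_i$ from $U$.

### 5.1 Arbitrary trees

Our condition (ii) in Theorem 1 can also be read off the dominating cut. For an arc $a$ of $G^i$, let $\rho_a$ be the total capacity of the arcs of $G^i$ that lie strictly below $a$ and leave $S$. Call a directed path from $s$ *open* if it lies in $S$ and $k_a>\rho_a$ for each of its arcs.

**Proposition 5** *The set $R_U$ is connected if and only if every $j\in U$ is the end of an open path. Consequently, the "only if" part of [8, Theorem 1] holds for every network.*

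*Proof* Take a flow tight for $U$, decompose it into root-to-leaf paths, and discard those ending in $U$. The remaining flow $f$ is still tight for $U$. Since $S$ is closed, the arcs leaving $S$ are saturated, and each flow path leaves $S$ exactly once. So $f_a=\rho_a$ for every arc $a$ of a directed path that starts at $s$ and stays in $S$.

No arc of $D_f$ leaves a node of $U$, and $s$ cannot reach $W$. A path from $s$ in $D_f$ therefore stays in one tree, and uses only forward arcs. Hence these paths are exactly the open paths, and $R_U$ consists of $U$ and the nodes of open paths.

This proves the "if" part of the equivalence. Conversely, if $R_U$ is connected, then each $j\in U$ has an inner neighbour $u\in R_U$. The open path to $u$ extends to $j$, because $\rho_{(u,j)}=0$.

Finally, $\rho_{(s,v_i)}=k_i$ when $v_i\in S$, so an open path to $j$ verifies (A) for $j$. ∎

Thus (A) tests $k_a>\rho_a$ on the first arc of the path only, whereas it is needed on every arc.

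### 5.2 Stars

**Proposition 6** *If $v_i$ is the only inner node of $G^i$ for every $i$, then Theorems 1 and 2 of [8] hold as printed.*

*Proof* Every path from $s$ to a terminal has two arcs, and the second has $\rho_a=0$. So (A) is equivalent to condition (ii) of Theorem 1, by Proposition 5.

For Theorem 2, let $d_i(X)$ be the total capacity of the arcs from $v_i$ to $X$. In a cut of $\mathcal C(U)$, including $v_i$ costs $d_i(W)$ and excluding it costs $\alpha_i$. Therefore
$$
v_i\in Y_U\iff d_i(W)<\alpha_i<d_i(V_t).
$$
For $v_i\in S$ we have $k_i=d_i(W)$ and $\mu_i=d_i(U)$. So $v_i\in Y_U$ if and only if $v_i\in S$ and $\mu_i>\alpha_i-k_i>0$.

Hence (B) says that, for every partition of $U$ into two nonempty parts, some $v_i\in Y_U$ is adjacent to both parts. Every component of $Y_U$ meets $U\subseteq E_\ell$. So $Y_U=K_\ell\cap R_U$, and (B) says precisely that this set is connected. ∎

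For special ordered sets of type 2, the node $v_i$ is joined to $i$ and $i+1$ for $1\le i<n$, and all capacities are 1. Then $\kappa=1$, and $v_i$ lies in a shore exactly when both of its terminals do. So $U$ induces a facet of $P^{emb}_=$ exactly when $U$ and $W$ are both nonempty intervals. This gives the inequalities of Padberg [10].

### 5.3 Two counterexamples

Both networks below are reduced in the sense of [8]. No capacity exceeds that of the preceding arc, and no arc into an inner node has more capacity than the arcs out of that node together. Both have $\kappa=1$, so the additional structure assumed before [8, Proposition 8] imposes nothing.

**Example 1** (The printed conditions are not sufficient, in either theorem.) Let $m=1$, $n=4$ and $\alpha_1=2$. The other arcs are $(v_1,w)$, $(w,1)$, $(w,2)$, $(v_1,3)$ and $(v_1,4)$, each of capacity 1. The outputs are given by
$$
x\ge0,\qquad x_1+x_2\le1,\qquad x_3\le1,\qquad x_4\le1,\qquad x(V_t)\le2 .
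$$
So $\dim P^{emb}_\le=4$ and $\dim P^{emb}_==3$.

For $U=\{2,3,4\}$ we have $\bar S=\{1\}$, $k_1=1$ and $\mu_1=3$. Thus (i), (A) and (B) all hold. But the induced inequality is $x_1\le\lambda_1$, and equality in it forces $x_2=0$. The two faces have dimensions 2 and 1, so neither is a facet. In agreement with Theorems 1 and 2, node 2 is isolated in $R_U=\{s,v_1,2,3,4\}$.

**Example 2** (Condition (B) is not necessary.) Let $m=2$ and $n=3$, with all capacities equal to 1. The tree $G^1$ has the arcs $(s,v_1)$, $(v_1,w)$, $(w,1)$, $(w,2)$. The tree $G^2$ has the arcs $(s,v_2)$, $(v_2,2)$, $(v_2,3)$. Then $P^{emb}_=$ is the tetrahedron with vertices
$$
(e_1,\epsilon^1),\quad(e_2,\epsilon^1),\quad(e_2,\epsilon^2),\quad(e_3,\epsilon^2).
$$
The set $U=\{1,2\}$ induces $x_3\le\lambda_2$. This is tight at exactly three vertices, so it defines a facet. However, only $G^1$ contains both nodes of $U$, and $\mu_1=1=\alpha_1-k_1$. So (B) fails.

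## 6 Final remarks

The proof also gives a test. One flow as in Proposition 2(a) and a few graph searches determine the dimension of $F_U$, and hence whether it is a facet.

Sections 3 and 4 use the tree structure only through the fact that every node lies on a directed path from $s$ to $V_t$. Theorems 1 and 2 therefore remain true when the $G^i$ are arbitrary digraphs with this property. The other hypotheses are unchanged: capacities are positive, no inner node is shared, $(s,v_i)$ is the only arc of $G^i$ at $s$, no arc leaves a terminal, and Assumption 1 holds.
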